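# EVERY ROUND CAN BE FULL: THE EXACT QUERY–FEEDBACK LAW FOR CRITIC LIBRARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leaving one critic unread costs feedback, and this cost can be computed exactly. Consider the $n$ singleton-avoidance critics of a discounted MDP with $A\ge2$ actions per state and transition-row diameter at most $\kappa<1$. Put $b=\lceil1/\kappa\rceil$. For $A\ge b+3$, earlier work placed the number of rounds in which $n-1$ noisy critics match the complete library between $\lceil(n-1)/b\rceil$ and $\lceil(n-2)/(b-1)\rceil$. We determine this number for all $n\ge3$, $A\ge2$ and $0<\kappa<1$, for both recovery and execution. It is $1$ if $A\kappa<1$ and $\lceil(n-1)/b\rceil$ if $A\kappa\ge1$. The optimal rule reads a directed graph from the action gaps of the received critics and chooses each batch by a matching. We also obtain the exact depth under a per-round cap and, for fixed $n,A,\kappa$, the order of the recovery risk for every number of rounds. At $\kappa=1$, no amount of feedback restores the complete library's recovery rate.

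## 1 INTRODUCTION

Optimal critics carry information about the dynamics that produced them, and inverting the Bellman equation can extract it (Letcher et al., 2026). Suppose an agent stores, for each of $n$ states, the optimal critic for avoiding that state. Exact copies of any $n-1$ of them determine the kernel. Noisy copies may determine it badly, depending on which critic is missing. A learner with $n-1$ queries must therefore use its early replies to decide what to leave unread.

*The Last Critic Buys Parallelism* (Anonymous, 2026), cited below as [LC], introduced this problem. Its main theorem gives the number of feedback rounds up to a factor of about two, provided there are at least $b+3$ actions. For $\kappa=1/2$ and $n=101$, it gives a depth between 50 and 99 when $A\ge5$, and no nontrivial lower bound when $A\le4$. We show that the depth is 50 for every $A\ge2$, and we settle all other parameter values as well.

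The rule of [LC] selects labels using only the minimum of each critic over actions. Our rule also uses the differences between actions. If the critic of a label that is safe to omit distinguishes two actions at state $s$, then $s$ is also safe to omit. The replies thus reveal part of a directed graph in which the safe labels form a closed set. We show that a batch of $b$ labels that spares a high-scoring label can exhaust this set only by coinciding with the unread frontier of a single received label. The learner can keep these frontiers in $b$ nested families, so at most $b$ batches are dangerous. At least $b+1$ batches preserve the nesting.

The threshold $A\kappa=1$ has a separate cause. An omission can become unstable only if, in the long-horizon limit, every state can be avoided forever. When $A\kappa<1$, the rows overlap too much for this to happen.

## 2 PROTOCOL AND FEEDBACK DEPTH

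We keep the model and definitions of [LC].

**Critic library.** There are $n$ states $S$, each with $A$ actions, and a discount $\gamma=1-1/H$ with $H\ge2$. For a label $g\in S$, the minimum-occupation column $M_g$ and the critic $q_g$ solve
$$M_g(s)=\mathbf 1\{s=g\}+\gamma\min_a q_g(s,a),\qquad q_g(s,a)=P_{sa}M_g. \tag{1}$$
Write $M_{sg}=M_g(s)$, and similarly for other matrices.

The unknown kernel has diameter at most $\kappa$, meaning that $\mathrm{TV}(P_{sa},P_{s'a'})\le\kappa$ for all pairs of rows. For probability rows at pairwise distance at most $\kappa$,
$$|pf-p'f|\le\kappa\operatorname{span}(f),\qquad \sum_x\min_{i\le k}p_i(x)\ge1-(k-1)\kappa, \tag{2}$$
where $\operatorname{span}(f)=\max f-\min f$. The second bound follows from $\min_ip_i\ge p_1-\sum_{i>1}(p_1-p_i)_+$. The first gives $\operatorname{span}(M_g)\le1/(1-\kappa)$.

**Batched acquisition.** A table $Z$ with $|Z_g(s,a)-q_g(s,a)/H|\le\delta$ is fixed before the learner draws its private seed. In each round the learner names a batch of unread labels and then receives their columns $Z_g$. It knows $n,A,\kappa,H,\delta$ and observes no transitions during acquisition.

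**Recovery and execution.** Consider randomized learners that read at most $q$ labels in at most $t$ rounds. The recovery risk $\mathcal R_q^{(t)}$ is the minimax value of $\mathbb E\max_{s,a}\|\widehat P_{sa}-P_{sa}\|_1$.

For execution, the instance also fixes a reward $\rho\in[0,1]^n$ and an initial state, both disclosed after acquisition. The learner then runs any history-dependent policy. Its loss is $1/H$ times the gap between the optimal and achieved values of $\mathbb E\sum_{k\ge0}\gamma^k\rho(S_{k+1})$. The minimax loss is $\mathcal D_q^{(t)}$.

**Feedback depth.** The complete-library benchmarks are
$$G_{\rm rec}=\min\{1,nH\delta\},\qquad G_{\rm exec}=\min\Big\{1,H\delta,\sqrt{\log(eH)/H}\Big\}.$$
For $x\in\{\mathrm{rec},\mathrm{exec}\}$, the depth $d_x(q)$ is the least $t\ge1$ for which the corresponding risk is at most $K_{n,A,\kappa}G_x$ for all $H\ge2$ and $\delta\ge0$, with some finite $K_{n,A,\kappa}$. It is $\infty$ if no such $t$ exists. The depth $d_{x,W}(q)$ also limits each batch to $W$ labels.

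**Imported facts.** We use three results of [LC], valid for $n\ge3$, $A\ge2$, $0<\kappa<1$ and $H\ge2$.

- **(F1)** An online policy that ignores the table has loss at most $C_{n,A,\kappa}\sqrt{\log(eH)/H}$ (Corollary 5 there; compare Fruit et al., 2018).
- **(F2)** If $q\le n-2$, both risks are positive at $\delta=0$ for every $t$ (Proposition 2 there).
- **(F3)** $\mathcal R_n^{(1)}\ge\frac\kappa2\min\{1,nH\delta\}$ (Proposition 5 there).

Theorem 1 needs only (F1), and only for the last branch of $G_{\rm exec}$.

## 3 THE EXACT QUERY–FEEDBACK LAW

By [LC], $d_x(q)=\infty$ for $q\le n-2$ and $d_x(n)=1$. The remaining budget is $n-1$.

**Theorem 1 (Exact depth).** *Let $n\ge3$, $A\ge2$, $0<\kappa<1$, and $b=\lceil1/\kappa\rceil$. For $x\in\{\mathrm{rec},\mathrm{exec}\}$,*
$$d_x(n-1)=\begin{cases}1,&A\kappa<1,\\[3pt] \left\lceil\dfrac{n-1}{b}\right\rceil,&A\kappa\ge1.\end{cases}$$

Table 1: **Depth at the minimum identifying budget**, for $n\ge b+2$. The condition $A\kappa\ge1$ is equivalent to $A\ge b$.

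| Actions | Lower bound in [LC] | Upper bound in [LC] | Exact depth |
|---|---|---|---|
| $A<b$ | $1$ | $\lceil(n-2)/(b-1)\rceil$ | $1$ |
| $b\le A\le b+2$ | $1$ | $\lceil(n-2)/(b-1)\rceil$ | $\lceil(n-1)/b\rceil$ |
| $A\ge b+3$ | $\lceil(n-1)/b\rceil$ | $\lceil(n-2)/(b-1)\rceil$ | $\lceil(n-1)/b\rceil$ |

**Corollary 1 (Exact depth under a cap).** *Under the same assumptions, for every integer $W\ge1$,*
$$d_{x,W}(n-1)=\max\big\{d_x(n-1),\ \lceil(n-1)/W\rceil\big\}.$$

**Corollary 2 (Recovery risk at every depth).** *Under the same assumptions, uniformly in $H\ge2$ and $\delta\ge0$,*
$$\mathcal R_{n-1}^{(t)}\asymp_{n,A,\kappa}\begin{cases}\min\{1,H\delta\},&t\ge d_{\rm rec}(n-1),\\ \min\{1,H^2\delta\},&1\le t<d_{\rm rec}(n-1).\end{cases}$$

A learner that is one round short therefore has the same horizon–noise order as one with no feedback. Without overlap, every learner with $n-1$ queries is in this position.

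**Proposition 1 (No overlap).** *Let $\kappa=1$, $n\ge3$, and $A\ge2$. For every $t$,*
$$\mathcal R_{n-1}^{(t)}\ge\frac1{2n^2}\min\{H^2\delta,1/n\}.$$
*Hence $d_{\rm rec}(n-1)=\infty$, although $d_{\rm rec}(n)=1$.*

Sections 4 and 5 give the two upper bounds in Theorem 1, and Section 6 gives the lower bound. Appendix D assembles the theorem and its corollaries. Unless stated otherwise, $\kappa<1$, so $b\ge2$.

## 4 STABLE OMISSION AND LIMITING CORES

The first two lemmas are due to [LC]. Appendix A includes short proofs for completeness.

**Lemma 1 (Inverse structure).** *For every kernel and discount $\gamma<1$, $M$ is invertible and $M^{-1}=\mathrm{Id}-L$, where $L\ge0$ and $L\mathbf 1\le\gamma\mathbf 1$.*

Put $c=M^{-1}\mathbf 1$, so that $1/H\le c_g\le1$. Define the normalized inverse masses $v=c/\sum_gc_g$.

From a reply, form $\widetilde M_g=e_g+\gamma H\min_aZ_g(\cdot,a)$. After omitting $j$, let $\widehat P_{sa}$ minimize $\max_{g\ne j}|p\widetilde M_g-HZ_g(s,a)|$ over probability rows $p$.

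**Lemma 2 (Decoding).** *This fit has maximum row error $\mathcal E\le8(n+1/v_j)H\delta$. An optimal policy for $\widehat P$ has loss at most $\mathcal E/(1-\kappa)$.*

It therefore suffices to keep $v_j$ bounded away from zero. We study the limits in which this fails.

**Limiting cores.** Center the columns by setting $m_g=\min_sM_g(s)$ and $D_g=M_g-m_g\mathbf 1$. For fixed $n,A,\kappa$, the triples $(P,D,v)$ arising from all kernels and horizons form a bounded set. A *degenerate limit* is a limit of such triples in which $v$ has a zero coordinate. Its *core* is $R=\{g:v_g>0\}$, a nonempty proper subset of $S$.

**Lemma 3 (Structure of a degenerate limit).** *Every degenerate limit $(P,D,v)$ has the following properties.*

*(a) $D_g(s)=\mathbf 1\{s=g\}+\min_aP_{sa}D_g$, with $\min D_g=0$ and $\max D_g\le1/(1-\kappa)$.*

*(b) $D=\sum_{i\ge0}L^i$ for a substochastic matrix $L$ whose killing probability $1-(L\mathbf 1)_s$ is positive exactly for $s\in R$.*

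*(c) For each $g$, some row $p$ of $P$ has $pD_g=0$, and every row $p$ of $P$ has $pD_g\le\kappa D_{gg}$.*

*(d) If $g\in R$ and $s\notin R$, then $P_{sa}D_g=D_g(s)$ for every action $a$.*

Part (a) already excludes small action sets.

**Theorem 2 (Few actions make every omission stable).** *If $A\kappa<1$, there is $\alpha=\alpha(n,A,\kappa)>0$ such that $v_j\ge\alpha$ for every label $j$, every horizon, and every kernel of diameter at most $\kappa$.*

*Proof.* Otherwise a degenerate limit exists. Let $O(s)=\{g:D_g(s)=0\}$, and choose $s$ with $|O(s)|$ largest. Note that $s\notin O(s)$. Take a row $p$ with $pD_s=0$. By (2), $p$ and the $A$ rows at $s$ have common mass at least $1-A\kappa>0$, so all of them charge some state $y$.

For each $g\in O(s)$, some action at $s$ has $P_{sa}D_g=0$, which forces $D_g(y)=0$. Likewise $D_s(y)=0$. Thus $O(y)\supseteq O(s)\cup\{s\}$, contradicting the choice of $s$. ∎

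## 5 FULL BATCHES AT THE MINIMUM QUERY BUDGET

Fix the constants
$$\eta=1-(b-1)\kappa>0,\qquad\lambda=\frac{(1-\kappa)^2}{2n},\qquad\varepsilon=\frac{\lambda\eta^4}{64n^2}.$$
Let $I$ be the set of received labels and $U=S\setminus I$. The rule maintains a score and a graph.

**Scores and guards.** For a matrix $E$ whose columns in $I$ are known, put
$$\phi^E=\mathbf 1-E_{SI}E_{II}^{-1}\mathbf 1,\qquad\psi^E(s)=\frac{\phi^E(s)}{\max_U\phi^E}+\lambda\sum_{g\in I}E_{sg}^2. \tag{3}$$
When $I=\varnothing$, both functions equal $1$. If $E_{II}$ is singular or $\max_U\phi^E\le0$, set $\psi^E\equiv1$. The first term is a normalized version of the signed residual of [LC]. The second adds strict convexity in the received values.

The learner evaluates (3) on the centered replies $\widetilde D_g=\widetilde M_g-(\min_s\widetilde M_g(s))\mathbf 1$. Its *leader* is a maximizer of the score on $U$. Its *guards* are the labels in $U$ whose score is within $\varepsilon$ of the leader's.

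**The gap graph.** For $g\in I$ and $s\in S$, draw an arc $g\to s$ when
$$H\Big(\max_aZ_g(s,a)-\min_aZ_g(s,a)\Big)\ge\frac{\eta}{2n}. \tag{4}$$
The *frontier* $F_I(g)$ consists of the $u\in U$ reachable from $g$ by a path whose other vertices lie in $I$. Call $g$ *wide* if it has at least $b$ arcs into $U$. Define the family of distinct sets
$$\mathcal F_I=\{F_I(g):g\in I\text{ is wide}\}.$$

The rule maintains a partition of $\mathcal F_I$ into $k\le b$ nonempty chains under inclusion. Let $X_1,\dots,X_k$ be their smallest members, and put $X_{k+1}=\dots=X_b=U$. A *transversal* is a set of $b$ distinct labels $x_1,\dots,x_b$ with $x_i\in X_i$.

**Chain acquisition.** Start from $I=\varnothing$ and repeat while $|U|\ge2$, with fixed tie-breaking.

1. If $|U|\le b$, query all of $U$ except the leader.
2. If $|U|>b$ and there are at most $b$ guards, query a transversal that avoids the leader.
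3. If there are more than $b$ guards, query a transversal that is not a member of $\mathcal F_I$.

Each batch leaves a guard unread. The rule uses neither $\delta$ nor the reward.

**Lemma 4 (The chains can be maintained).** *For arbitrary replies, the transversals in steps 2 and 3 exist. After either step, the new family of frontiers can again be partitioned into at most $b$ chains.*

The proof, in Appendix B.1, is constructive. A round requires one linear solve and polynomially many graph searches and bipartite matchings.

**Theorem 3 (Chain feedback upper bound).** *For every $n\ge3$, $A\ge1$, and $0<\kappa<1$, chain acquisition reads $n-1$ labels in $\lceil(n-1)/b\rceil$ rounds. There is $\alpha=\alpha(n,A,\kappa)>0$ such that, whenever $H\delta\le\alpha$, its omitted label satisfies $v_j\ge\alpha$.*

**Why full batches are safe.** In a degenerate limit, write
$$\operatorname{gap}_g(s)=\max_aP_{sa}D_g-\min_aP_{sa}D_g.$$
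The next lemma says that if a batch can exhaust the core while leaving a guard unread, then one received critic points to the whole batch.

**Lemma 5 (A single witness).** *Consider a degenerate limit and a set $I$ such that $B=R\setminus I$ has $1\le|B|\le b$. Then $D_{II}$ is invertible and $\max_U\phi^D>0$. Put $\psi=\psi^D$ and $\psi^*=\max_U\psi$. Suppose some $z\in U\setminus R$ has $\psi(z)\ge\psi^*-\varepsilon$. Then:*

*(i) $|B|=b$;*

*(ii) some $g\in R\cap I$ has $\operatorname{gap}_g(h)\ge3\eta/(4n)$ for every $h\in B$;*

*(iii) if $\psi(z)=\psi^*$, then $\psi(h)=\psi^*$ for every $h\in B$.*

Appendix B.2 proves the lemma.

*Proof of Theorem 3.* Every batch except possibly the last has $b$ labels, which gives the round count.

Suppose no $\alpha$ works. Then there is a sequence of instances with $H\delta\to0$ in which the normalized mass of the omitted label tends to zero. A run has only finitely many possible records of batches, arcs, leaders, and guards. Pass to a subsequence on which this record is constant and $(P,D,v)$ converges. The limit is degenerate, and its core $R$ excludes the omitted label. Hence some round starts with $R\not\subseteq I$ and queries a batch $B$ with $R\subseteq I\cup B$.

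The centered replies and the left side of (4) are within $2H\delta$ of their exact values. They therefore converge to $D_g$ and $\operatorname{gap}_g(s)$. By the first assertion of Lemma 5, the scores in this round converge to $\psi=\psi^D$. The constant record thus has two properties.

- The leader maximizes $\psi$ on $U$, every guard is within $\varepsilon$ of that maximum, and every maximizer is a guard.
- Every arc has a positive limiting gap, and every limiting gap greater than $\eta/(2n)$ from a label in $I$ gives an arc.

Some guard lies outside $B$, and hence outside $R$. Lemma 5(i) gives $B=R\setminus I$ and $|B|=b$. This rules out step 1.

The witness $g\in R\cap I$ from Lemma 5(ii) has arcs to all of $B$, so it is wide and $F_I(g)\supseteq B$. By Lemma 3(d), no arc leaves $R$, so $F_I(g)\subseteq R\setminus I=B$. Thus $B\in\mathcal F_I$, which rules out step 3.

In step 2 the leader lies outside $B$. Lemma 5(iii), applied to the leader, makes every member of $B$ a guard. Together with the leader, this gives $b+1$ guards, which rules out step 2. ∎

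## 6 A HIDDEN CORE NEEDS ONLY $b$ ACTIONS

**Theorem 4 (Lower bound at the action threshold).** *Suppose $A\ge b$, $t\ge1$, and $tb<n-1$. Put $p_0=1/\big(n\binom n{b+1}\big)$. For every $H\ge2$,*
$$\mathcal R_{n-1}^{(t)}\ge p_0\min\{H^2\delta,b^{-2}\}\qquad(\delta\ge0), \tag{5}$$
$$\mathcal D_{n-1}^{(t)}\ge\frac{p_0}{32n}H^2\delta\qquad\Big(0\le\delta\le\frac1{3nH^3}\Big). \tag{6}$$

We start from the exclusion core of [LC], which gives each core state $b+1$ exclusion actions and two probe actions. A core state does not need the action that excludes itself. For recovery, the perturbation can be placed outside the core, so the probes are also unnecessary.

For execution, the perturbation must affect a frequently visited state. With only $b$ actions, every action at a core state is optimal for some core critic. We add a reset of probability $1/H$ and move one exclusion row in a direction that, among the retained critics, affects only one. The chosen action is suboptimal for that critic, so the change does not propagate through the Bellman equation. Appendix C gives the proof.

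## 7 RELATED WORK AND SCOPE

The closest work is [LC]. The protocol, inverse masses, centered columns, signed residual, simplex fit, exclusion core, and reset identity come from there. The limiting-core structure, the witness lemma, the chain rule, and the action threshold are the contributions of this paper.

Letcher et al. (2026) recover kernels from given $Q$-values, and Batra (2026) characterizes what optimal actions alone identify. Our question concerns the rounds needed to acquire the values. The batch selection uses the theorems of Hall (1935) and Edmonds & Fulkerson (1965). Its invariant resembles on-line chain partitioning (Felsner, 1997), except that here the learner chooses the next elements and can keep the number of chains fixed.

**Scope.** The rule and its thresholds are explicit, but the margin $\alpha$ in Theorems 2 and 3 comes from compactness. Our error constants may depend on $n,A,\kappa$, as the definition of depth allows, and we give no numerical bound on them. The slower rule of [LC] has error at most $C_\kappa nH\delta$. Whether the optimal depth is attainable with that linear dependence on $n$ remains open.

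## 8 CONCLUSION

The product $A\kappa$ decides whether an omitted critic must be chosen adaptively. Below one, any omission is stable. From one onward, the learner can read $\lceil1/\kappa\rceil$ critics in every round, and no schedule with fewer rounds preserves the complete library's rates.

## A PROOFS OF THE STRUCTURAL LEMMAS

### A.1 Proof of Lemma 1

We use the factorization in [LC, Lemma 5]. For a deterministic policy $\pi$, put
$$\Gamma_{sg}=\gamma\big(q_g(s,\pi(s))-\min_aq_g(s,a)\big)\ge0.$$
Equation (1) gives $(\mathrm{Id}-\gamma P_\pi)M=\mathrm{Id}-\Gamma$. The positive row $u=\mathbf 1^\top(\mathrm{Id}-\gamma P_\pi)^{-1}$ satisfies $u-u\Gamma=\mathbf 1^\top M>0$. So $\Gamma$ has spectral radius below one. With $N=\sum_{i\ge0}\Gamma^i\ge\mathrm{Id}$, we get
$$M^{-1}=N(\mathrm{Id}-\gamma P_\pi),\qquad M^{-1}\mathbf 1=(1-\gamma)N\mathbf 1\ge(1-\gamma)\mathbf 1.$$
Now choose $\pi$ optimal for label $g$. Then $\Gamma e_g=0$, so $Ne_g=e_g$ and $M^{-1}e_g=e_g-\gamma NP_\pi e_g\le e_g$. Since $g$ is arbitrary, $L=\mathrm{Id}-M^{-1}\ge0$. ∎

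### A.2 Proof of Lemma 2

Both $\widetilde M_g-M_g$ and $HZ_g-q_g$ have entries of size at most $H\delta$. The true row has fitting residual at most $2H\delta$, and so does the minimizer. Let $\xi=\widehat P_{sa}-P_{sa}$ and $y=\xi M$. The triangle inequality gives $|y_g|\le4H\delta$ for $g\ne j$. Since $yc=\xi\mathbf 1=0$, we also have $|y_j|\le4H\delta/v_j$. Every row of $M^{-1}$ has $\ell_1$ norm at most $2$, so
$$\|\xi\|_1\le2\|y\|_1\le8(n+1/v_j)H\delta.$$
If all $n$ columns are fitted, the same argument gives $8nH\delta$ with no diameter assumption.

For a stationary policy $\pi$, the vector $V^\pi=(\mathrm{Id}-\gamma P_\pi)^{-1}\rho$ has span at most $1/(1-\kappa)$ by (2). Its return vectors in the two models satisfy
$$J_P^\pi-J_{\widehat P}^\pi=(\mathrm{Id}-\gamma\widehat P_\pi)^{-1}(P_\pi-\widehat P_\pi)V^\pi.$$
They therefore differ by at most $H\mathcal E/(2(1-\kappa))$. Apply this to an optimal policy of each model and divide by $H$. ∎

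### A.3 Proof of Lemma 3

**(a)** Each member of the approximating sequence satisfies
$$D_g(s)=\mathbf 1\{s=g\}-(1-\gamma)m_g+\gamma\min_aP_{sa}D_g. \tag{7}$$
It also satisfies $M^{-1}D=\mathrm{Id}-cm^\top$, so $c_im_g\le1+2/(1-\kappa)$ for all $i,g$. Fix $i\in R$ and $j\notin R$. Along the sequence,
$$1-\gamma\le c_j=(v_j/v_i)c_i,\qquad v_j/v_i\to0.$$
Hence $1-\gamma\to0$ and $(1-\gamma)m_g\to0$ for every $g$. Pass to the limit in (7). The bounds on $D_g$ also pass to the limit.

**(b)** Let $M(\beta)$ be the occupation matrix of the limiting kernel at discount $\beta<1$. By (a), $D_g$ is a nonnegative supersolution of its Bellman equation, so $0\le M(\beta)\le D$. Along a sequence $\beta\uparrow1$, let $M(\beta)\to D'$ and $M(\beta)^{-1}\to\mathrm{Id}-L$. Lemma 1 permits this choice and makes $L$ substochastic.

The column $D'_g$ solves the equation in (a). Put $f=D_g-D'_g$. Each $f(s)$ lies between $\min_aP_{sa}f$ and $\max_aP_{sa}f$, so (2) gives $\operatorname{span}(f)\le\kappa\operatorname{span}(f)$. Thus $f$ is constant. It vanishes at a zero of $D_g$, so $D'=D$ and $(\mathrm{Id}-L)D=\mathrm{Id}$.

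The partial sums $\sum_{i<k}L^i=D-L^kD$ are at most $D$. The series therefore converges, and its sum is $D$.

Along the original sequence, $Mc=\mathbf 1$ makes $Dv$ a constant vector. In the limit $Dv=\sigma\mathbf 1$, with $\sigma>0$ because $D\ge\mathrm{Id}$. Hence $(\mathrm{Id}-L)\mathbf 1=v/\sigma$.

**(c)** At a zero of $D_g$, a minimizing row has $pD_g=0$. By (b), $D_g(s)$ is the expected number of visits to $g$ by a killed chain started at $s$. This is largest at $s=g$, so $\operatorname{span}(D_g)=D_{gg}$. Now apply (2).

**(d)** By (a) and $Dv=\sigma\mathbf 1$,
$$\sum_gv_g\big(P_{sa}D_g-\min_{a'}P_{sa'}D_g\big)=\sigma-(\sigma-v_s)=v_s.$$
All terms are nonnegative. If $v_s=0$, each bracket with $g\in R$ vanishes. For such $g$ we have $s\ne g$, so the minimum equals $D_g(s)$. ∎

## B PROOFS FOR CHAIN ACQUISITION

### B.1 Proof of Lemma 4

Initially $\mathcal F_I$ is empty. Assume the chain partition exists and $|U|\ge b+1$.

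**A transversal can avoid any given label.** Each $X_i$ has at least $b$ elements. Their union has at least $b+1$: either some $X_i$ equals $U$, or they are $b\ge2$ distinct sets. Delete any label $x$. Every nonempty subfamily of at most $b-1$ sets still covers at least $b-1$ labels, and the whole family covers at least $b$. By Hall's theorem, a finite family has distinct representatives if every $i$ of its sets cover at least $i$ elements. So some transversal avoids $x$, which justifies step 2.

**There are at least $b+1$ transversals.** When transversals exist, they are the bases of a matroid (Edmonds & Fulkerson, 1965). In particular, if $B,B'$ are transversals and $x\in B\setminus B'$, then $(B\setminus\{x\})\cup\{y\}$ is a transversal for some $y\in B'\setminus B$.

Fix $B$ and apply this to each $x\in B$, with $B'$ avoiding $x$. We obtain $b$ further distinct transversals. Each chain contains at most one set of size $b$, so at most $b$ transversals belong to $\mathcal F_I$. This justifies step 3.

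**The chains persist.** Let $B=\{x_1,\dots,x_b\}$ be the queried transversal and $I'=I\cup B$. For $X\subseteq U$, define
$$\Phi(X)=(X\setminus B)\cup\bigcup_{x\in X\cap B}F_{I'}(x).$$
This map preserves inclusion. Splitting a path at its first vertex outside $I$ shows that $F_{I'}(g)=\Phi(F_I(g))$ for $g\in I$. A label of $I$ that is wide after the round was wide before it. Therefore
$$\mathcal F_{I'}\subseteq\{\Phi(X):X\in\mathcal F_I\}\cup\{F_{I'}(x_i):i\le b\}.$$
For $i\le k$, the relation $x_i\in X_i$ gives $F_{I'}(x_i)\subseteq\Phi(X_i)$. So $F_{I'}(x_i)$ can be placed at the bottom of the image of chain $i$. Each $i>k$ starts one new chain. These $b$ chains cover $\mathcal F_{I'}$, and removing repetitions and nonmembers gives a partition. ∎

### B.2 Proof of Lemma 5

**Entrance distributions.** Run the chain $L$ of Lemma 3(b). It is killed almost surely, and only from states of $R$. For $X\subseteq S$, let $T^X_{sx}$ be the probability that, started at $s$, its first visit to $X$ occurs at $x$. Time zero counts as a visit. The strong Markov property gives
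$$D_{SX}=T^XD_{XX}. \tag{8}$$
The matrix $D_{XX}$ is invertible, since it is the Green matrix of the chain watched on $X$. If $X\supseteq R$, every row of $T^X$ sums to one.

By (8), $\phi=\phi^D=\mathbf 1-T^I\mathbf 1$ is the probability of never visiting $I$. It is zero on $I$ and positive on $B=R\setminus I$. This proves the first assertion. It also gives
$$\psi^*\ge1,\qquad\psi(x)\le\frac{\lambda n}{(1-\kappa)^2}=\frac12\quad(x\in I). \tag{9}$$

**The chain from $z$ enters near the top of the score.** Let $r$ be row $z$ of $T^{I\cup R}$, a probability distribution on $I\cup B$. By (8), $D_g(z)=\mathbb E_rD_g$ for $g\in I\cup B$. Since $\phi$ is an affine function of the columns in $I$, also $\phi(z)=\mathbb E_r\phi$. Substituting in (3),
$$\varepsilon\ge\psi^*-\psi(z)=\sum_xr(x)\big(\psi^*-\psi(x)\big)+\lambda\sum_{g\in I}\operatorname{Var}_r(D_g). \tag{10}$$
Every term on the right is nonnegative. By (9), $r(I)\le2\varepsilon\le\eta/2$, so
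$$r(B)\ge1-\eta/2>(b-1)\kappa.$$
For $h\in B$, Lemma 3(a,c) gives $r(h)D_{hh}\le D_h(z)\le\kappa D_{hh}$, so $r(h)\le\kappa$. Consequently
$$|B|=b,\qquad r(h)\ge1-\eta/2-(b-1)\kappa=\eta/2\quad(h\in B).$$
This proves (i). If $\psi(z)=\psi^*$, every term on the right of (10) vanishes, which proves (iii).

For distinct $h,h'\in B$, we have $\operatorname{Var}_r(D_g)\ge r(h)r(h')(D_g(h)-D_g(h'))^2$. Hence (10) also yields
$$|D_g(h)-D_g(h')|\le\frac2\eta\sqrt{\frac\varepsilon\lambda}=\frac{\eta}{4n}\qquad(g\in I). \tag{11}$$

**Every core column vanishes on almost all of $B$.** For a row $p$ of $P$, put $\bar p=pT^R$, a probability distribution on $R$. Because $T^R$ is stochastic, these distributions are at pairwise distance at most $\kappa$. By (8),
$$pD_g=\sum_{x\in R}\bar p(x)D_g(x)\ge\bar p(g)D_{gg}\qquad(g\in R). \tag{12}$$
Lemma 3(c) then gives $\bar p(g)\le\kappa$ for every $g\in R$.

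Let $p'$ be a row at state $z$. By Lemma 3(d), $p'D_{SR}=D_{zR}$. Equation (8) and the invertibility of $D_{RR}$ show that $\bar p'$ is row $z$ of $T^R$. A path that first enters $I\cup R$ in $B$ also first enters $R$ there. Hence $\bar p'(B)\ge r(B)$, and every row $p$ satisfies
$$\bar p(B)\ge1-\eta/2-\kappa>(b-2)\kappa.$$
So every $\bar p$ charges at least $b-1$ points of $B$. For $g\in R$, apply this to a row with $pD_g=0$. By (12),
$$D_g\text{ vanishes on at least }b-1\text{ points of }B\qquad(g\in R). \tag{13}$$

**The witness.** Write $B=\{h_1,\dots,h_b\}$, with indices modulo $b$. Since $D_{hh}\ge1$, (13) shows that $D_{h_{i+1}}$ vanishes at $h_i$. So there is a row $p_i$ at state $h_i$ with $p_iD_{h_{i+1}}=0$. By (12), $\bar p_i(h_{i+1})=0$.

By (2), the distributions $\bar p_1,\dots,\bar p_b$ have common mass at least $\eta$. None of it lies in $B$. Hence some $g\in R\setminus B=R\cap I$ has $\bar p_i(g)\ge\eta/n$ for all $i$, and (12) gives
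$$\max_aP_{h_ia}D_g\ge\eta/n.$$
On the other hand, $D_g$ vanishes somewhere on $B$ by (13). By (11),
$$\min_aP_{h_ia}D_g=D_g(h_i)\le\eta/(4n).$$
Subtracting proves (ii). The argument also applies when $I=\varnothing$, where it shows that the hypotheses cannot hold. ∎

## C LOWER BOUNDS

### C.1 Exhausting the core

Pad each learner so that it reads exactly $n-1$ labels within its round budget, ignoring the added replies. Extend it arbitrarily to infeasible reply histories.

For $R\subseteq S$ with $|R|=b+1$, let $w$ be uniform on $R$ and $w_g$ uniform on $R\setminus\{g\}$. Define a kernel $K^R$ as follows. The rows at $s\in R$ are the $b$ rows $w_g$ with $g\in R\setminus\{s\}$, repeated if $A>b$. All rows at states outside $R$ equal $w$. This kernel has diameter $1/b\le\kappa$.

Let $u$ be uniform on $S$, and put $P^{R,\theta}_{sa}=(1-\theta)K^R_{sa}+\theta u$.

**Lemma 6.** *Suppose $tb<n-1$. For every $t$-round learner and every $\theta\in[0,1]$, there are $R$ and $j\notin R$ such that, on the exact table of $P^{R,\theta}$, the learner omits $j$ with probability at least $p_0$.*

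*Proof.* This is the counting argument of [LC]. Every row gives mass $\theta/n$ to each $f\notin R$, so $q_f/H\equiv\theta/n$ whatever $R$ is. Fix a seed and answer all queries with this constant. Some batch has at least $b+1$ labels; choose $R$ inside it.

The exact table of $P^{R,\theta}$ gives the same replies until that batch is committed. On that table the learner reads all of $R$ and omits some $j\notin R$. Thus every seed belongs to the omission event of one of at most $1/p_0$ pairs $(R,j)$. ∎

**Comparison tables.** Fix a base kernel and a label $j$. Let $\Omega$ be the set of seeds on which the learner omits $j$ when given the exact base table. Suppose another kernel has all normalized critics $q_g/H$, $g\ne j$, within $\delta$ of those of the base. Give it the base columns for $g\ne j$ and its own exact column $j$. This table is legal, and every seed in $\Omega$ produces the base transcript on it.

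### C.2 Proof of the recovery bound (5)

Apply Lemma 6 with $\theta=0$, and put $\tau=\min\{H^2\delta,b^{-2}\}$. Replace every row at $j$ by $\tau e_j^\top+(1-\tau)w$. The new row is at distance $\tau$ from $w$ and $(1+b\tau)/(b+1)\le1/b$ from each $w_g$, so the diameter bound is preserved.

Critics of labels outside $R\cup\{j\}$ are zero in both kernels. For $g\in R$, the restriction of $M_g$ to the closed set $R$ is $(1-\gamma/b)^{-1}e_g$ in both. In particular $wM_g\le2/3$. Only the critic entries at $j$ change, from $wM_g$ to $(1-\tau)wM_g/(1-\gamma\tau)$. Since $\tau\le1/4$, the change is
$$wM_g\,\frac{\tau(1-\gamma)}{1-\gamma\tau}\le\frac\tau H\le H\delta.$$
On $\Omega$ the learner therefore returns the same estimate for two kernels at row distance $2\tau$. Its two errors sum to at least $2\tau$, so one of the two expected errors is at least $p_0\tau$. ∎

### C.3 Proof of the execution bound (6)

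Apply Lemma 6 with $\theta=1/H$, and call the base kernel $P$. Put
$$\beta=\gamma^2,\qquad\Delta=(1-\beta/b)^{-1}\le2,\qquad\tau=\frac{H^2\delta}4\le\frac1{12nH}.$$

**The two kernels.** Let $V_g$ be the occupation column of $K^R$ at discount $\beta$. For $g\notin R$, it is $e_g$. For $g\in R$, it equals $\Delta$ at $g$, zero on $R\setminus\{g\}$, and $\beta\Delta/(b+1)$ outside $R$. Substitution in (1) shows that the columns of $P$ are $M_g=V_g+\gamma(uV_g)\mathbf 1$.

Choose distinct $o,g_0,h\in R$, and let $a_0$ be an action at $o$ whose $K^R$-row is $w_{g_0}$. Put
$$\xi=e_j^\top-\beta w-(1-\beta)e_h^\top.$$
Then $\xi\mathbf 1=0$, $\|\xi\|_1=2$, and
$$\xi M_g=0\quad(g\ne j,h),\qquad\xi M_h=-(1-\beta)\Delta.$$
Obtain $P^\pm$ by adding $\pm\tau\xi$ to row $(o,a_0)$. All entries of $P$ are at least $1/(nH)\ge\tau$, so both kernels are stochastic. Their diameters are at most $\gamma/b+\tau\le1/b$.

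For label $h$, action $a_0$ is worse under $P$ than the action with $K^R$-row $w_h$ by $\gamma\Delta/b>\tau\Delta$. It remains suboptimal under $P^\pm$. Hence $M_g$ still solves (1) for every $g\ne j$. The only retained critic entry that changes is $q_h(o,a_0)$, and it changes by $\tau(1-\beta)\Delta\le4\tau/H=H\delta$. Both comparison tables are therefore legal.

**The loss.** Use reward $e_j$ and initial state $o$. For a history-dependent policy $\Pi$, let $N_0(\Pi)$ and $N_\pm(\Pi)$ be the expected discounted numbers of uses of $(o,a_0)$ under $P$ and $P^\pm$. Every base row enters $j$ with probability $1/(nH)$, so the return under $P^\pm$ is exactly $1/n\pm\tau N_\pm(\Pi)$. Coupling the trajectories step by step gives
$$|N_\pm(\Pi)-N_0(\Pi)|\le\sum_{k\ge0}\gamma^kk\tau\le\tau H^2. \tag{14}$$

Under $P^-$, never using $(o,a_0)$ earns $1/n$. Under $P^+$, consider the policy $\Pi^\circ$ that plays $a_0$ at $o$ and never plays an action with $K^R$-row $w_o$. Both policies exist because $b\ge2$. Under $P$, each step of $\Pi^\circ$ enters $o$ with probability at least $\gamma/(b+1)\ge1/(2n)$. Thus $N_0(\Pi^\circ)\ge H/(2n)$.

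A seed in $\Omega$ determines the same policy $\Pi$ in both models. By (14), its two losses sum to at least
$$\frac\tau H\big(N_+(\Pi^\circ)-N_+(\Pi)+N_-(\Pi)\big)\ge\frac\tau H\Big(\frac H{2n}-3\tau H^2\Big)\ge\frac{\tau}{4n}.$$
Losses for other seeds are nonnegative. One of the two instances therefore has expected loss at least $p_0\tau/(8n)=p_0H^2\delta/(32n)$. ∎

### C.4 Proof of Proposition 1

For $h\in S$, let $w$ now be uniform on $S\setminus\{h\}$. Let $K^h$ have one self-loop action at $h$, with all other rows equal to $w$. Then $M_h=e_h$. For $f\ne h$,
$$M_f(h)=0,\qquad M_f(s)=\mathbf 1\{s=f\}+\gamma wM_f\quad(s\ne h).$$
Every seed commits to some label $h$ before any reply, and then omits some $j\ne h$ on the exact table of $K^h$. So for some fixed pair $h\ne j$, this omission has probability at least $n^{-2}$.

Put $\tau=\min\{H^2\delta,1/n\}$ and $\xi=\gamma w+(1-\gamma)e_h^\top-e_j^\top$. Add $\tau\xi$ to one action at $j$; the resulting row is stochastic. We have $\xi M_f=0$ for $f\ne h,j$ and $\xi M_h=1/H>0$. Another action at $j$ is unchanged, so every $M_g$ with $g\ne j$ is unchanged. The retained critics change by at most $\tau/H\le H\delta$.

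The two kernels are at row distance $\tau\|\xi\|_1=2\tau(1-\gamma/(n-1))\ge\tau$. Comparison tables give risk at least $\tau/(2n^2)$. Taking $\delta=H^{-2}$ and $H\to\infty$ shows that $d_{\rm rec}(n-1)=\infty$. The full-table bound in A.2 gives $d_{\rm rec}(n)=1$. ∎

## D PROOF OF THE EXACT LAW

**Proof of Theorem 1.** If $A\kappa<1$, read any $n-1$ labels in one round and use Theorem 2. Otherwise use Theorem 3. When $H\delta\le\alpha$, Lemma 2 bounds the row error by $8(n+1/\alpha)H\delta$. When $H\delta>\alpha$, the same bound holds because the error is at most $2$. This proves the recovery upper bounds.

For execution, use the known $H$ and $\delta$ to choose between planning in $\widehat P$ and the policy in (F1), whichever has the smaller guarantee. Every loss is also at most $1$, so the result is at most a constant times $G_{\rm exec}$.

If $A\kappa\ge1$ and $t<\lceil(n-1)/b\rceil$, Theorem 4 applies. Take $\delta=1/(3nH^3)$. Both risks are then at least a positive constant times $H^2\delta$, while both benchmarks are at most $nH\delta$. The ratios are unbounded as $H\to\infty$. ∎

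**Proof of Corollary 1.** A cap cannot reduce the depth. Fewer than $\lceil(n-1)/W\rceil$ rounds read at most $n-2$ labels, which (F2) excludes because both benchmarks vanish at $\delta=0$.

For the upper bound, if $A\kappa<1$, split any $n-1$ labels into batches of at most $W$. Suppose $A\kappa\ge1$. If $W\ge b$, use chain acquisition unchanged. If $2\le W<b$, run it with the valid diameter bound $1/W>\kappa$, for which the batch size is $W$. If $W=1$, issue its queries one at a time. ∎

**Proof of Corollary 2.** For $t\ge d_{\rm rec}(n-1)$, combine Theorem 1 with (F3), since a learner holding the full table can simulate any other learner. For smaller $t$, (5) gives the lower bound. Every label has $v_j\ge1/(nH)$, so Lemma 2 gives the matching upper bound $\min\{2,16nH^2\delta\}$ in one round. ∎
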